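# HOW MUCH MASS DO AN APPROXIMATE AND AN EXACT CONSTRAINED DECODER SHARE? ONE SUB-KERNEL, FIDELITY CERTIFICATES AND THE INFORMATION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decoder that reweights tokens by estimated future validity only approximates the grammar-conditional law. Theorem 6 of Anonymous (2026) bounds the error in total variation (TV) in three forms: additive, relative and over complete sequences. Its proof combines a perturbation lemma for normalized vectors with a chain inequality for TV. We prove the whole theorem from one formula and use neither result. The smaller of the exact and estimated weights, divided by the sum of the larger ones, lies below both decoders' kernels, and the mass it loses is the certificate. The resulting sequence bound is stronger than the original and is exact for pruning estimators. We also give short proofs of the three mathematical claims in that paper's abstract. In particular, its bound on the masking gap needs no convexity, and its factor-two information bound reduces to one counting inequality.

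## 1 INTRODUCTION

To sample a language model conditioned on a grammar, a decoder can multiply each next-token probability by the probability $\Phi_t$ of finishing validly after that token (Park et al., 2024). Usually only an estimate $\hat\Phi_t$ is available. An error in the estimate moves both the weights and their normalizer, and it changes which prefixes are visited later. Existing proofs control these effects one after another. We ask how much probability the two decoders must have in common, which handles them together.

**What is new.** Our target is Theorem 6 of Anonymous (2026), hereafter *the source*. It is the only result that the source calls a theorem. Its proof there splits a difference of normalized vectors by the triangle inequality and bounds the change in the normalizer. It then quotes a chain inequality, which the source's Section F.6 derives from hybrid laws and the contraction of TV. Our proof compares fractions term by term and adds up lost mass, with no auxiliary result beyond the one-line fact (1). The ingredients are classical and are credited in Section 2. The contribution is the direct argument.

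**Contributions.**

1. *All three certificates from one sub-kernel.* Theorem 3 is the source's Theorem 6 at full strength. Its proof also gives the sharper Corollary 4.
2. *The masking gap without convexity.* Proposition 2, the source's Proposition 5, follows because the model's valid mass lies below both the masked and the conditional law.
3. *The information bound by counting.* Proposition 5, the source's Proposition 9, follows from $m+1$ fixed models, with no case analysis or optimization.

For completeness, Proposition 6 covers the remaining claim, exactness of draft span proposals, by known arguments.

## 2 Related Work

**Estimated future validity.** Park et al. (2024) introduce the correction, and Alpay & Senturk (2026) bound the one-step distortion of masking. Nie et al. (2026) obtain $\delta/(\bar\Phi_t-\delta)$ for additive error $\delta$ and $\epsilon/(1-\epsilon)$ for relative error $\epsilon$ by expanding a difference of quotients. The source removes the loss in both denominators. For approximate value functions, Zhu & Lu (2026, Lemma C.1) give a similar relative bound, and Rohatgi et al. (2025) pass from steps to sequences by the same chain inequality.

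**Shared mass.** Bounding TV by a measure below both laws is Doeblin's minorization idea. Our sub-kernel is the probability that two rejection samplers, run on the same trials, stop together on a given token. That construction is correlated sampling (Broder, 1997; Kleinberg & Tardos, 2002; Holenstein, 2007), which Daliri et al. (2024) apply to speculative decoding. The sub-kernel's total mass is the weighted Jaccard index, and the resulting one-step inequality is known: it follows from Theorem II.1 and the proof of Theorem IV.5 in Moulton & Jiang (2018). Stepwise couplings (Abate et al., 2013) and killed chains (Aghapour & Bayraktar, 2026) are established ways to accumulate errors. Writing the sub-kernel explicitly lets us omit the samplers and the coupling.

**Partly explored tries.** Wadhwa et al. (2025) bound constraint probabilities by resolved and frontier mass. CARS (Parys et al., 2026) samples the model conditioned on avoiding known failures, and Shihab et al. (2026) treat general exclusion events frozen during an attempt. Our proof of Proposition 6 combines this view with the verification identity of Leviathan et al. (2023) and Chen et al. (2023).

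## 3 What Two Decoders Share, and What They Lose

**Setup.** A model $p$ emits tokens from a finite vocabulary and stops within $T$ steps. Its prefixes form a finite tree whose leaves are the complete outputs. The set $\mathcal C$ of valid leaves has probability $Z_{\mathcal C}>0$. At a nonterminal prefix $x_{<t}$, write $p_t(y)=p(y\mid x_{<t})$. The admissible set $A_t$ contains every token that can lead to a valid leaf, and $Z_p=\sum_{y\in A_t}p_t(y)$. Sums and products over $t$ end when the path stops. For a law $\mu$ on leaves, $\mu(s)$ is the probability of visiting the prefix $s$.

**Definition 1** (Masked and conditional laws)**.** The masked law $\mu^{\rm proj}$ has kernel $\mu_t^{\rm proj}=p_t/Z_p$ on $A_t$. The conditional law is $\mu^\star=p\,\mathbf 1_{\mathcal C}/Z_{\mathcal C}$.

**Future validity.** Let $\Phi_t(y)$ be the probability that $p$, continued from $x_{<t}y$, ends in $\mathcal C$. Call $x_{<t}$ *viable* if $\sum_y p_t(y)\Phi_t(y)>0$. At a viable prefix, Bayes' rule gives the kernel $\mu_t^\star\propto p_t\Phi_t$ of $\mu^\star$, and we put $\bar\Phi_t=\mathbb E_{\mu_t^{\rm proj}}\Phi_t$. At other prefixes, which $\mu^\star$ never visits, $\mu_t^\star$ is arbitrary.

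**Shared mass.** If a function $k$ lies pointwise below two probability vectors $P$ and $Q$, then

$$\mathrm{TV}(P,Q)=1-\sum_x\min\{P(x),Q(x)\}\le 1-\sum_x k(x).\tag{1}$$

### 3.1 The masking gap

**Proposition 2** (Masking gap; the source's Proposition 5)**.** *Suppose there are no dead ends, so that the masked decoder always has $Z_p>0$ and ends in $\mathcal C$. Let $W(x)=\prod_t Z_p(x_{<t})$. Then $\mu^\star=\mu^{\rm proj}W/Z_{\mathcal C}$, $\mathbb E_{\mu^{\rm proj}}W=Z_{\mathcal C}$, and*

$$\mathrm{TV}(\mu^{\rm proj},\mu^\star)=\tfrac12\,\mathbb E_{\mu^{\rm proj}}\big|W/Z_{\mathcal C}-1\big|\le 1-Z_{\mathcal C},$$

$$D_{\rm KL}(\mu^\star\|\mu^{\rm proj})=\sum_t\mathbb E_{\mu^\star}D_{\rm KL}(\mu^\star_t\|\mu^{\rm proj}_t).$$

*Proof.* By definition, $p\,\mathbf 1_{\mathcal C}=W\mu^{\rm proj}=Z_{\mathcal C}\,\mu^\star$, which gives the first three identities. Since $W\le1$ and $Z_{\mathcal C}\le1$, this measure lies below both laws. Its mass is $Z_{\mathcal C}$, so (1) gives the inequality. For the last identity, average $\log(\mu^\star/\mu^{\rm proj})=\sum_t\log(\mu_t^\star/\mu_t^{\rm proj})$ under $\mu^\star$. □

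### 3.2 Certificates for an estimated $\Phi$

At each viable prefix, fix $\hat\Phi_t\ge0$ with $\sum_{y\in A_t}p_t(y)\hat\Phi_t(y)>0$, and let $\hat\mu_t\propto p_t\hat\Phi_t$ on $A_t$. At other prefixes $\hat\mu_t$ is arbitrary. Let $\hat\mu$ be the induced law on leaves, and put

$$\bar\delta_t=\mathbb E_{\mu_t^{\rm proj}}|\hat\Phi_t-\Phi_t|,\qquad \delta_t=\max_{y\in A_t}|\hat\Phi_t(y)-\Phi_t(y)|.$$

**Theorem 3** (Fidelity certificates; the source's Theorem 6)**.**

*(a) At a viable prefix, $\mathrm{TV}(\hat\mu_t,\mu_t^\star)\le\bar\delta_t/\bar\Phi_t\le\delta_t/\bar\Phi_t$.*

*(b) If also $\hat\Phi_t(y)=r_y\Phi_t(y)$ with $r_y\ge0$, then $\mathrm{TV}(\hat\mu_t,\mu_t^\star)\le\mathbb E_{\mu_t^\star}|r_Y-1|\le\max_y|r_y-1|$.*

*(c) Let $c_t=\min\{1,\bar\delta_t/\bar\Phi_t\}$ at viable prefixes and $c_t=1$ at the others. Then*

$$\mathrm{TV}(\hat\mu,\mu^\star)\le\sum_t\mathbb E_{x_{<t}\sim\hat\mu}\big[c_t(x_{<t})\big].$$

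*Wherever (b) applies, either of its bounds may replace $\bar\delta_t/\bar\Phi_t$.*

*Proof.* At a viable prefix $s=x_{<t}$, define for $y\in A_t$

$$k_t(y)=\frac{p_t(y)\min\{\Phi_t(y),\hat\Phi_t(y)\}}{\sum_{z\in A_t}p_t(z)\max\{\Phi_t(z),\hat\Phi_t(z)\}},\tag{2}$$

and let $k_t(y)=0$ in every other case. Compared with either $\hat\mu_t(y)$ or $\mu_t^\star(y)$, the numerator is no larger and the denominator is no smaller. So $k_t$ lies below both kernels.

Let $\varepsilon(s)=1-\sum_yk_t(y)\in[0,1]$ be its missing mass. At a viable prefix, with sums over $A_t$,

$$\varepsilon(s)=\frac{\sum p_t|\hat\Phi_t-\Phi_t|}{\sum p_t\max\{\Phi_t,\hat\Phi_t\}}\le\frac{\sum p_t|\hat\Phi_t-\Phi_t|}{\sum p_t\Phi_t}=\frac{\bar\delta_t}{\bar\Phi_t}.\tag{3}$$

When $\hat\Phi_t=r\Phi_t$, the right side equals $\mathbb E_{\mu_t^\star}|r_Y-1|$. Since a mean is at most a maximum, (1) gives (a) and (b).

Let $k(s)$ be the product of the $k_t$ along $s$. Factor by factor, $k\le\hat\mu$ and $k\le\mu^\star$. Of the unit mass at the root, $k(s)\varepsilon(s)$ is lost at each nonterminal $s$, and the rest reaches the leaves. Hence, by (1),

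$$\mathrm{TV}(\hat\mu,\mu^\star)\le1-\sum_{x\text{ leaf}}k(x)=\sum_s k(s)\,\varepsilon(s)\le\sum_s\hat\mu(s)\,\varepsilon(s).\tag{4}$$

Since $\varepsilon(x_{<t})\le c_t(x_{<t})$, this proves (c). □

**Corollary 4** (Sharper sequence certificate)**.** *With sums over nonterminal prefixes,*

$$\mathrm{TV}(\hat\mu,\mu^\star)\le\sum_s k(s)\,\varepsilon(s)\le\sum_s\min\{\hat\mu(s),\mu^\star(s)\}\,\varepsilon(s).$$

*The first inequality is an equality for every pruning estimator, meaning that $\hat\Phi_t(y)\in\{0,\Phi_t(y)\}$ throughout.*

*Proof.* The inequalities follow from (4) and $k\le\min\{\hat\mu,\mu^\star\}$. For a pruning estimator, $\hat\mu$ visits only viable prefixes, and $k_t=\mu_t^\star$ on the retained tokens. Thus $k(x)=\mu^\star(x)$ whenever $\hat\mu(x)>0$, and $k(x)=0$ otherwise. So $k=\min\{\hat\mu,\mu^\star\}$, and (1) is an equality. □

For example, if each of $T$ steps prunes a fraction $\varepsilon$ of $\mu_t^\star$, the corollary gives the exact distance $1-(1-\varepsilon)^T$, while Theorem 3(c) gives $T\varepsilon$.

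**Interval estimates.** Suppose $0\le\Phi^-\le\Phi_t\le\Phi^+$ and $\hat\Phi_t=(\Phi^-+\Phi^+)/2$. Bounding the first denominator in (3) below by $\sum p_t\hat\Phi_t$ gives

$$\varepsilon(s)\le\frac{\sum p_t(\Phi^+-\Phi^-)}{\sum p_t(\Phi^++\Phi^-)}.$$

This is the observable certificate in the source's Proposition 8, and (4) is its sequence form.

## 4 What Acquired Rows Can Guarantee

In this section the valid outputs are the leaves of a finite prefix-free trie, and a path that leaves the trie is invalid. The *row* of a nonterminal prefix $v$ is $p(\cdot\mid v)$, and $A(v)$ is its set of legal next tokens.

### 4.1 The information bound

Suppose the rows of an ancestor-closed set of prefixes are known. Among the children of these prefixes, the leaves are called *resolved*, and the unqueried nonterminals form the *frontier* $F$. Let $L$ be the total mass of the resolved leaves and $R=\sum_{f\in F}p(f)$. Let $q_{\rm leaf}=p/L$ on the resolved leaves. A *completion* assigns a row to every unqueried prefix. We assume $F\ne\emptyset$, since otherwise $q_{\rm leaf}=\mu^\star$.

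**Proposition 5** (Information bound; the source's Proposition 9)**.** *Assume $L>0$ and that every nonterminal has a next token outside the trie. Let $m$ be the least number of leaves below a frontier prefix, and put $\rho=R/(L+R)$. For every law $q$ determined by the trie and the known rows,*

$$\sup_{\text{completions}}\mathrm{TV}(q,\mu^\star)\ge\frac{m}{m+1}\,\rho.$$

*For $q=q_{\rm leaf}$ the supremum equals $\rho$.*

The proof in Section A.1 uses the familiar device of disjoint alternatives. A law with worst-case error $e$ must put at least $\rho-e$ on each of $m$ disjoint sets and at most $e$ on their union.

### 4.2 Draft span proposals

The source's sampler Spec-4 absorbs the common prefix of all valid outputs into the prompt, and we take $p$ and the root below that prefix. Each request repeats attempts until one reaches a leaf. An attempt freezes the ancestor-closed set $B$ of prefixes with cached rows. It sets $g(v)=1$ outside $B$ and $g(v)=\sum_{y\in A(v)}p(y\mid v)g(vy)$ on $B$. Its target kernel on the legal tokens and a failure symbol $\perp$ is

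$$\kappa_v(y)=\frac{p(y\mid v)\,g(vy)}{g(v)},\qquad \kappa_v(\perp)=\frac{\mathbf 1[v\notin B]}{g(v)}\sum_{y\notin A(v)}p(y\mid v).$$

Depending only on the past, the attempt takes one of two steps.

- A *direct step*, which includes a bonus draw after an accepted span, samples $\kappa_v$.
- A *span step* drafts legal tokens from laws $\pi_v$ until it reaches a length cap, a leaf or a cached prefix. From left to right, it accepts each token $d$ with probability $\min\{1,\kappa_v(d)/\pi_v(d)\}$, where $v$ is the current prefix. At the first rejection it samples the normalized $(\kappa_v-\pi_v)^+$ and discards the remaining draft.

Drawing $\perp$ fails the attempt. The rows of visited and drafted nonterminal prefixes are cached. Those prefixes join $B$ after the attempt, which keeps $B$ ancestor-closed.

**Proposition 6** (Exactness; the source's Proposition 11)**.** *Given the past, an attempt returns each valid leaf $x$ with probability $p(x)/g({\rm root})$. Each request has law $\mu^\star$ given everything before it, so successive outputs are independent. The total number of failed attempts is at most the number of nonterminal prefixes.*

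The proof is in Section A.2.

## 5 Discussion and Scope

Table 1 lists what each proof uses. The source's proof of Theorem 3 was already short. The gain is that one formula replaces both of its supporting results, including the one it quotes, and yields a stronger bound. Among the proofs cited in Section 2, we know of none that reaches all three parts with fewer ingredients.

Table 1: Ingredients of the proofs.

| Result | In the source | Here |
|---|---|---|
| Theorem 3 | Normalization lemma; chain inequality by coupling or by hybrids and contraction | The sub-kernel (2) and its lost mass |
| Proposition 2, inequality | Positive-part identity; convex chord bound | $p\,\mathbf 1_{\mathcal C}$ lies below both laws |
| Proposition 5 | Completion tailored to $q$; overlap estimate; two-case minimization | $e\ge m(\rho-e)$ |
| Proposition 6 | Normalization check; verification identity; telescoping; sum over attempts; failure count | Known conditioning argument; verification identity; failure count |

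All statements concern exact arithmetic and a fixed model. They do not address the source's measurements of floating-point verifiers.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No experiment or computation is used. Every numbered result is proved in Section 3 or Section A.

## A Proofs

### A.1 Proof of Proposition 5

**Step 1: the lower bound.** Below each $f\in F$, label $m$ distinct leaves $1,\dots,m$. Let $S_j$ be the set of all leaves labelled $j$. No frontier prefix extends another, so these sets are disjoint. Let $e$ be the worst-case error of $q$.

The completion that leads each $f$ deterministically to its leaf $j$ has $\mu^\star(S_j)=\rho$, so $q(S_j)\ge\rho-e$. The completion that leaves the trie at each $f$ has $\mu^\star(\bigcup_jS_j)=0$. Therefore

$$e\ge\sum_{j=1}^m q(S_j)\ge m(\rho-e),$$

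which gives $e\ge m\rho/(m+1)$.

**Step 2: the resolved-leaf law.** Since $q_{\rm leaf}(S_1)=0$, its worst-case error is at least $\rho$. Every completion has $Z_{\mathcal C}\le L+R$, so the measure $p/(L+R)$ on the resolved leaves lies below both $q_{\rm leaf}$ and $\mu^\star$. Its mass is $1-\rho$, and (1) bounds the error by $\rho$. □

The suprema are unchanged if the completing rows must be strictly positive, because $Z_{\mathcal C}\ge L>0$ makes $\mu^\star$ continuous in those rows.

### A.2 Proof of Proposition 6

**Step 1: drafting preserves the kernel.** Verifying a token does not use later draft tokens, and $\kappa$ is frozen. Without changing the joint law, we may therefore draw each draft token just before verifying it, and draw the discarded ones after the rejection. The rejection probability $1-\sum_y\min\{\pi_v(y),\kappa_v(y)\}$ equals the total mass of $(\kappa_v-\pi_v)^+$. Given everything drawn earlier, the next committed symbol is thus $y$ with probability

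$$\min\{\pi_v(y),\kappa_v(y)\}+\big(\kappa_v(y)-\pi_v(y)\big)^+=\kappa_v(y).$$

This includes $y=\perp$, where $\pi_v(\perp)=0$. A direct step has the same law.

**Step 2: an attempt is a conditioned model path.** Let $H\supseteq\mathcal C$ be the event that a path of $p$ does not leave the trie at a prefix in $B$. By ancestor closure, no prefix at or below $v\notin B$ belongs to $B$, so $\Pr_p(H\mid v)=1$ there. On $B$, this probability obeys the recursion for $g$. Hence $g(v)=\Pr_p(H\mid v)$, and by Bayes' rule $\kappa$ is the kernel of $p(\cdot\mid H)$, with illegal tokens merged into $\perp$. The attempt therefore returns a valid $x$ with probability $p(x)/g({\rm root})$. Given any past and success, its law is $p(\cdot\mid\mathcal C)=\mu^\star$.

**Step 3: requests.** A failure at $v$ requires $v\notin B$ and puts $v$ in $B$ permanently. This bounds the number of failures, so every request ends. Condition on the history before the request and on which of its attempts succeeds first. By Step 2 the output has law $\mu^\star$ in every case. □
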